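\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf Homogeneous Cone Complementarity Problems\\ and the Order of Semismoothness}

\medskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
We study the smoothness of the metric projection onto a homogeneous cone, the map underlying nonsmooth Newton methods for the homogeneous cone complementarity problem (HCCP). Using $T$-algebras, we prove that its first-order directional expansion has remainder $O(\|h\|^{5/4})$, whatever the cone. For cones of rank $r\ge3$ we prove that it is semismooth of order $1/\max\{4,2r-3\}$. Both exponents are best possible in every rank $r\geq3$. In particular, the projection need not be strongly semismooth, which answers a question of Chen, Ma and Sun, and no positive order of semismoothness holds for all homogeneous cones. We deduce sharp sensitivity and Newton estimates for HCCP.
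\end{abstract}

\section{Introduction}

Let $K$ be a pointed closed homogeneous cone with nonempty interior in a Euclidean space $\HH$. Given $F:\HH\to\HH$ and $q\in\HH$, the problem HCCP$(F,q)$ asks for $x$ with
\[
x\in K,\qquad y=F(x)+q\in K^*,\qquad \ip xy=0 .
\]
Kong, Tun\c{c}el and Xiu \cite{KTX} obtained existence results and error bounds for this problem from the equivalent equation
\[
x\wedge_K(F(x)+q):=x-\Pi(x-F(x)-q)=0,
\]
where $\Pi=\Pi_K$ is the metric projection onto $K$.

The map $\Pi$ is Lipschitz and semialgebraic, hence directionally differentiable. There are two ways to linearize it near a point $z_0$. We say that $\Pi$ is \emph{B-differentiable of order $\gamma>0$} at $z_0$ if
\begin{equation}\label{B}
\Pi(z)-\Pi(z_0)-\Pi'(z_0;z-z_0)=O(\|z-z_0\|^{1+\gamma})\quad\text{as }z\to z_0 .
\end{equation}
It is \emph{semismooth of order $\gamma$} at $z_0$ \cite{QS} if, uniformly for $V$ in the Clarke Jacobian $\partial\Pi(z)$,
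\begin{equation}\label{S}
\Pi(z)-\Pi(z_0)-V(z-z_0)=O(\|z-z_0\|^{1+\gamma}).
\end{equation}
Order $1$ in (\ref{S}) is called \emph{strong} semismoothness. Estimate (\ref{B}) governs the sensitivity of solutions, and (\ref{S}) governs Newton's method.

Sun and Sun \cite{SS} proved that $\Pi$ is strongly semismooth when $K$ is symmetric. By a theorem of Bolte, Daniilidis and Lewis \cite{BDL}, every semialgebraic Lipschitz map is semismooth of some unspecified positive order at each point. Chen, Ma and Sun \cite{CMS} constructed slices of semidefinite cones for which this order is arbitrarily small, and asked how it depends on the matrix size. Homogeneous cones are special slices \cite{Chua}, and Question 1 of \cite{CMS} asks whether their projections are always strongly semismooth.

We ask a quantitative question that does not seem to have been considered:
\begin{quote}
\emph{How much smoothness of $\Pi$ follows from homogeneity alone, and how much depends on the rank of the $T$-algebra?}
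\end{quote}
The two linearizations behave differently. The best orders valid at all points of all homogeneous cones of rank $r\geq3$ are
\[
\frac14\quad\text{in (\ref{B})},\qquad\qquad
\gamma_r:=\frac1{\max\{4,\,2r-3\}}\quad\text{in (\ref{S})}.
\]
Neither depends on the dimension or on the inner product. Cones of rank at most two are symmetric \cite{Vin}, so they are covered by \cite{SS}.

Section 2 collects facts on $T$-algebras and on the projection. Section 3 treats (\ref{B}) and introduces the extremal cones. Section 4 treats (\ref{S}) and Newton's method. Section 5 contains closing comments.

\section{Preliminaries}

\subsection{Homogeneous cones and $T$-algebras}

We use the notation of \cite{KTX}; see also \cite{Vin,GIL}. Let $\A=\bigoplus_{i,j=1}^r\A_{ij}$ be a $T$-algebra with diagonal units $e_i$, unit $e$ and inner product $\ip ab=\mathrm{Tr}(a^*b)$. Let $\HH$ be its Hermitian part. The upper triangular part $\T$ is an associative algebra, and its elements with positive diagonal form a group $\T_{++}$. For $t,u,v\in\T$,
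\begin{equation}\label{ax}
t(uu^*)=(tu)u^*,\qquad \ip{uu^*}{v^*v}=\|vu\|^2 .
\end{equation}
Up to linear isomorphism, every homogeneous cone of rank $r$ and its dual are
\[
K=\{uu^*:u\in\T\},\qquad K^*=\{v^*v:v\in\T\},
\]
with interior points given by $u,v\in\T_{++}$. Reversing the order of the indices gives a $T$-algebra for $K^*$. Each $g\in\T_{++}$ defines an automorphism $Q_g(uu^*)=(gu)(gu)^*$ of $K$, with adjoint $Q_g^*(v^*v)=(vg)^*(vg)$. For $\zeta\in\T$ put
\[
L_\zeta x=\zeta x+x\zeta^*,\qquad L_\zeta^*y=\zeta^*y+y\zeta .
\]
These are the derivatives of $Q_gx$ and $Q_g^*y$ at $g=e$ in the direction $\zeta$.

For index sets $S,S'$ write $e_S=\sum_{i\in S}e_i$, $a_{SS'}=e_Sae_{S'}$ and $\A_{SS'}=e_S\A e_{S'}$. Then $\A_{SS}$ is a $T$-algebra, whose triangular part we denote by $\T_S$. By (\ref{ax}), the $SS$ blocks of elements of $K$ and $K^*$ lie in the cone and the dual cone of $\A_{SS}$, respectively.

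In estimates inside a $T$-algebra, the constants in $\lesssim$ and $O(\cdot)$ depend only on the algebra. For instance, $\|ab\|\lesssim\|a\|\|b\|$.

\subsection{Metric Projection}

Let $\C=\{(x,y)\in K\times K^*:\ip xy=0\}$. By Moreau's theorem, $c=(x,y)\mapsto z=x-y$ is a bi-Lipschitz map of $\C$ onto $\HH$, and $x=\Pi(z)$. We always associate $c$ with $z$, and $c_0=(x_0,y_0)$ with $z_0$, in this way. The tangent cone of $\C$ at $c$ is
\[
\Tan(c)=\{(\Pi'(z;h),\Pi'(z;h)-h):h\in\HH\}.
\]
The next statement is essentially known; compare \cite{GO} and \cite[Lemma 2.2]{CMS}.

\begin{Proposition}\label{geo}
Put $\delta=\|c-c_0\|$. Conditions (\ref{B}) and (\ref{S}) are equivalent, respectively, to
\[
\dist(c-c_0,\Tan(c_0))=O(\delta^{1+\gamma})\quad\text{and}\quad
\dist(c-c_0,\Tan(c))=O(\delta^{1+\gamma}).
\]
Both are invariant under linear isomorphisms and changes of inner product. It suffices to check (\ref{S}) with $V=D\Pi(z)$ at points of differentiability. Moreover, (\ref{S}) implies (\ref{B}).
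\end{Proposition}

\begin{proof}
The bound (\ref{S}) passes from derivatives to Clarke Jacobians by limits and convex combinations. Since $\Pi'(z;h)\in\partial\Pi(z)h$, it is also equivalent to the same bound with $\Pi'(z;z-z_0)$ in place of $V(z-z_0)$.

The Lipschitz map $D(p,p')=p-\Pi'(z;p-p')$ vanishes on $\Tan(c)$, and $(p-D,p'-D)\in\Tan(c)$. So $\|D\|$ is uniformly comparable to the distance from $(p,p')$ to $\Tan(c)$. This gives both equivalences. Invariance follows because the changes in question transform $\C$ by a linear bijection.

Finally, under (\ref{S}) the function $t\mapsto(\Pi(z_0+th)-\Pi(z_0))/t$ has derivative $O(t^{\gamma-1}\|h\|^{1+\gamma})$ almost everywhere. Integration over $(0,1]$ gives (\ref{B}).
\end{proof}

\begin{Proposition}\label{normal}
For each $c_0\in\C$, some map $(Q_g,(Q_g^*)^{-1})$ sends $c_0$ to $(e_I,e_J)$ with $I\cap J=\emptyset$.
\end{Proposition}

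\begin{proof}
By \cite[Section 3.1]{GIL}, $x_0=tt^*$, where $t\in\T$ has nonnegative diagonal and every column of $t$ with zero diagonal entry vanishes. Thus $t=ge_I$ with $g\in\T_{++}$, and we may assume $x_0=e_I$. Dually, $y_0=v^*v$, where $v=e_Jv$ has positive diagonal entries on $J$. By (\ref{ax}), $ve_I=0$, so $I\cap J=\emptyset$. Now $g=v+e-e_J$ satisfies $Q_ge_I=e_I$ and $Q_g^*e_J=y_0$.
\end{proof}

In proving (\ref{B}) and (\ref{S}) we may therefore fix the following setting. We have $c_0=(e_I,e_J)$, and $M$ is the complement of $I\cup J$. The point $c=(uu^*,v^*v)\in\C$, for which $vu=0$, is at a small distance $\delta>0$ from $c_0$. Put
\[
u_S=e_Su,\qquad v_S=ve_S,\qquad p_{SS'}=\ip{x_{SS'}}{y_{SS'}}=p_{S'S}.
\]
Note that $x_{SS'}=u_Su_{S'}^*$ and $y_{SS'}=v_S^*v_{S'}$.

\begin{Lemma}\label{blocks}
We have
\[
\|u_I\|,\|v_J\|\lesssim1,\qquad \|u_M\|,\|v_M\|\lesssim\delta^{1/2},\qquad \|u_J\|,\|v_I\|\le\delta .
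\]
The numbers $p_{MM}$, $p_{II}+p_{IJ}$ and $\ip x{y_0}-\ip{x_0}y$ are $O(\delta^{5/2})$.
\end{Lemma}

\begin{proof}
The first claim follows from $\|u_S\|^2=\ip x{e_S}$, $\|v_S\|^2=\ip{e_S}y$ and
\[
\ip x{e_J}+\ip{e_I}y=-\ip{x-x_0}{y-y_0}\le\delta^2 .
\]
Hence $x_{JM},y_{IM}=O(\delta^{3/2})$. As $x_{IM},y_{JM}=O(\delta)$, we get $p_{IM},p_{JM}=O(\delta^{5/2})$.

Complementary pairs satisfy $\ip{yx}{e_i}=0$ for all $i$ \cite[Section 2.2]{KTX}. Therefore $p_{SI}+p_{SM}+p_{SJ}=0$ for $S=I,M,J$. It follows that $p_{MM}$, $p_{II}+p_{IJ}$ and $p_{JJ}+p_{IJ}$ are $O(\delta^{5/2})$. Finally, $p_{II}=\ip{x_0}y+O(\delta^3)$ and $p_{JJ}=\ip x{y_0}+O(\delta^3)$.
\end{proof}

\section{Order of B-differentiability}

The last quantity in Lemma \ref{blocks} turns out to be the error in Euler's identity for a potential of $\Pi$. We combine this observation with Landau's classical interpolation argument.

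\begin{Theorem}\label{thB}
The projection onto any homogeneous cone is B-differentiable of order $1/4$ at every point.
\end{Theorem}

\begin{proof}
Let $\varphi(h)=\frac12\|\Pi(z_0+h)\|^2-\frac12\|x_0\|^2-\ip{x_0}h$. With $z=z_0+h$, its gradient is $x-x_0$, which is $1$-Lipschitz in $h$. Since $h=(x-x_0)-(y-y_0)$,
\[
\ip{\nabla\varphi(h)}h-2\varphi(h)=\ip x{y_0}-\ip{x_0}y=O(\|h\|^{5/2}).
\]
So $\varphi_t(h)=t^{-2}\varphi(th)$ satisfies $\partial_t\varphi_t(h)=O(t^{-1/2}\|h\|^{5/2})$. Consequently $\psi=\varphi-\varphi_t$ is $O(\|h\|^{5/2})$, uniformly in $t\in(0,1]$. Its gradient is $2$-Lipschitz. For a unit vector $d$ and $\varepsilon=\|h\|^{5/4}$ we obtain
\[
\varepsilon|\ip{\nabla\psi(h)}d|\le|\psi(h+\varepsilon d)|+|\psi(h)|+\varepsilon^2\lesssim\|h\|^{5/2}.
\]
Thus $\|\nabla\varphi(h)-\nabla\varphi_t(h)\|\lesssim\|h\|^{5/4}$. As $t\downarrow0$, $\nabla\varphi_t(h)$ tends to $\Pi'(z_0;h)$.
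\end{proof}

One family of cones shows that all our exponents are sharp.

\medskip\noindent\textbf{Example 3.1} Let $n\ge1$. For $X\in\mathbb S^{n+1}$, indexed by $0,\dots,n$, let $X_{[j]}$ be its submatrix on $0,\dots,j$. We use the same notation for vectors. Put $\Phi(X)=X_{[0]}\oplus\dots\oplus X_{[n]}$. For $a\in\R$ and $s=(s_0,\dots,s_n)$ with $s_j=(s_{j0},\dots,s_{jj})\in\R^{j+1}$, define
\[
K_n=\left\{x=(a,s,X):\ \M(x):=\begin{pmatrix}a&s^T\\ s&\Phi(X)\end{pmatrix}\succeq0\right\}.
\]
This is an instance of Rothaus's construction \cite{Ro}. Congruences of $\M(x)$ can rescale its first row and column, replace $s$ by $s+\Phi(X)d$, and replace $X$ by $LXL^T$ with $L$ invertible and lower triangular. These act transitively on the interior. The cone $K_n$ has rank $n+2$, since its dual, described next, is a Siegel cone over $\mathbb S^{n+1}_+$ \cite{GT}.

Pair $x$ with $y=(\beta,\sigma,Y)$ by $\ip xy=a\beta+2s^T\sigma+\operatorname{tr}XY$. If $\beta>0$, then
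\begin{equation}\label{dual}
\ip xy=k^T\M(x)k+\operatorname{tr}XY',\qquad k=\beta^{-1/2}(\beta,\sigma),\quad Y'=Y-\beta^{-1}\Phi^*(\sigma\sigma^T).
\end{equation}
Every $X\succeq0$ extends to some $x\in K_n$ with $\M(x)k=0$. So $y\in K_n^*$ exactly when $Y'\succeq0$.

Our base point is $x_0=(1,0,0)$, $y_0=(0,0,E_{00})$, where $E_{00}$ is the matrix unit. For $l,\mu\in\R^{n+1}$ we shall use the points
\[
x(l,\mu)=\bigl(\|\mu\|^2,\ (\mu_jl_{[j]})_{j=0}^n,\ ll^T\bigr)\in K_n .
\]

\begin{Proposition}\label{sharpB}
The projection onto the seven-dimensional cone $K_1$ is not B-differentiable of any order greater than $1/4$ at $x_0-y_0$. Hence Theorem \ref{thB} is sharp in every rank $r\geq3$.
\end{Proposition}

\begin{proof}
Put $\hat s=(s_{00},s_{10})$ and $\hat\sigma=(\sigma_{00},\sigma_{10})$. We first show that $\hat s+\hat\sigma$ vanishes on $\Tan(c_0)$. If $c\in\C$ is at distance $\delta$ from $c_0$, then $X_{00}+\beta=-\ip{x-x_0}{y-y_0}\le\delta^2$. Membership in the cones gives
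\[
\|\hat s\|^2\le aX_{00},\quad\|\hat\sigma\|^2\le\beta Y_{00},\quad
X_{01}^2\le X_{00}X_{11}\lesssim\delta^3,\quad\sigma_{11}^2\le\beta Y_{11}\lesssim\delta^3 .
\]
Differentiating $\ip xy$ along the diagonal congruences of $x$ gives
\[
a\beta+\hat s^T\hat\sigma+s_{11}\sigma_{11}=0,\qquad X_{00}Y_{00}+\hat s^T\hat\sigma+X_{01}Y_{01}=0 .
\]
So $\beta$ and $X_{00}$ both equal $-\hat s^T\hat\sigma+o(\delta^2)$. Hence $\|\hat s+\hat\sigma\|^2=o(\delta^2)$, as claimed.

Now let $\delta>0$ be a small parameter. Take $x=x(l,\mu)$, and let $y$ represent the functional $k^T\M(\cdot)k$, where
\[
l=(\delta,\delta^{3/4}),\qquad\mu=\bigl((1-\delta^{1/2})^{1/2},\delta^{1/4}\bigr),\qquad
k=(\delta/\mu_0,\,-1,\,0,\,-\delta^{1/2}/\mu_0).
\]
Then $\M(x)k=0$, so $c\in\C$. Also $\|c-c_0\|=O(\delta)$, whereas $s_{10}+\sigma_{10}=\delta^{5/4}$. Proposition \ref{geo} gives the first assertion. For the second, use $K_1\times\R_+^{r-3}$.
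\end{proof}

\begin{Corollary}
Let $F$ be linear and positive definite, not necessarily symmetric. The solution $x(q)$ of HCCP$(F,q)$ satisfies, for each $q$,
\[
x(q+d)=x(q)+x'(q;d)+O(\|d\|^{5/4}).
\]
The exponent cannot be increased in general.
\end{Corollary}

\begin{proof}
The solution map is Lipschitz and semialgebraic, so $p_0=x'(q;d)$ exists. With $c_0=(x(q),Fx(q)+q)$, we have $(p_0,Fp_0+d)\in\Tan(c_0)$. Put $\varepsilon=\|d\|^{5/4}$. Theorem \ref{thB} provides $(p,p')\in\Tan(c_0)$ with
\[
p=x(q+d)-x(q)+O(\varepsilon),\qquad p'=Fp+d+O(\varepsilon).
\]
The inequality $\ip{x-\tilde x}{y-\tilde y}\le0$ on $\C$ passes to $\Tan(c_0)$. Thus $\ip{p-p_0}{F(p-p_0)}=O(\varepsilon\|p-p_0\|)$, and $p-p_0=O(\varepsilon)$. For sharpness take $F=\Id$, so that $x(q)=\Pi(-q)$.
\end{proof}

\section{Order of Semismoothness}

We must now show that $c-c_0$ is almost tangent to $\C$ at the moving point $c$. Simple automorphisms account for everything except the blocks $x_{MI}$ and $y_{MJ}$. The main task is to find an infinitesimal automorphism that dilates $x_{MI}$ while nearly fixing $x_{MM}$. We construct it one row at a time.

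\subsection{A triangular construction}

Fix $0<\theta\le1$. Let $w,\xi\in\T_S$, with $w$ invertible in $\T_S$. Let $E\subseteq\T e_S$ be a subspace with $E\T_S\subseteq E$, and define operators on $E$ by $Gv=vw$ and $\Xi v=v\xi$.

\begin{Definition}
For $b>0$, we call $\xi$ \emph{$b$-adapted to $w$ on $E$} if there are operators $A,\Omega,Z$ on $E$, with $\Omega$ skew-adjoint, such that
\[
G\Xi=GA+(\Omega+Z)G,\qquad\|A\|\lesssim\theta,\quad\|\Omega\|+\|Z\|\lesssim1,\quad\|ZG\|\lesssim b .
\]
\end{Definition}

The constants may grow at each of the finitely many steps below. They never depend on $w$, $\xi$, $\theta$ or $b$.

\begin{Lemma}\label{transfer}
If $\xi$ is $b$-adapted to $w$ on $\T_S$, then it is $b$-adapted to $w$ on $E$.
\end{Lemma}

\begin{proof}
We first show that for every $v\in E$ there is $g\in E$ such that $p=G(\Xi v-g)$ satisfies
\begin{equation}\label{pt}
\|g\|\lesssim\theta\|v\|,\qquad\|p\|\lesssim\|Gv\|,\qquad|\ip p{Gv}|\lesssim b\|v\|\|Gv\| .
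\end{equation}
On $\T_S$ this holds with $g=Av$. For $v\in E$ and $\varepsilon>0$, write $v^*v+\varepsilon^2e_S=\tau^*\tau$ with $\tau$ invertible in $\T_S$. By (\ref{ax}), the map $\tau t\mapsto(vt,\varepsilon t)$ is an isometry of $\T_S$ into $E\oplus\T_S$. It commutes with right multiplications. Apply it to (\ref{pt}) for $\tau$, let $\varepsilon\to0$ along a subsequence, and keep the components in $E$. This proves (\ref{pt}) for $v$.

Choose orthonormal bases of $E$ with $Gv_i=\sigma_iu_i$ and $0<\sigma_1\le\sigma_2\le\cdots$. Put $m_{ji}=\ip{u_j}{G\Xi v_i}$. Using (\ref{pt}) for $v_i$, and then for $v_i\pm v_j$ with polarization, we get
\[
|m_{ji}|\lesssim\theta\sigma_j+\sigma_i\quad(\text{all }i,j),\qquad
|\sigma_jm_{ji}+\sigma_im_{ij}|\lesssim\theta\sigma_j^2+b\sigma_j\quad(i\le j).
\]
For $i<j$ set $\Omega_{ij}=-\Omega_{ji}=m_{ij}/\sigma_j=O(1)$ and $A_{ij}=Z_{ij}=0$. Set $\Omega_{ii}=0$. For $i\le j$, the two bounds give
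\[
|m_{ji}-\Omega_{ji}\sigma_i|\lesssim\theta\sigma_j+\min\{\sigma_i,b\}.
\]
We can therefore write $m_{ji}-\Omega_{ji}\sigma_i=\sigma_jA_{ji}+Z_{ji}\sigma_i$ with $|A_{ji}|\lesssim\theta$ and $|Z_{ji}|\lesssim\min\{1,b/\sigma_i\}$. Read $A$ in the basis $(v_i)$, and $\Omega,Z$ in the basis $(u_i)$.
\end{proof}

\begin{Lemma}\label{key}
In a $T$-algebra of rank $n$, let $\lambda>0$ and $w\in\T_{++}$ satisfy $ww^*-\lambda e\in K$. There is $\xi\in\T$ such that
\begin{itemize}
\item[(i)] $\|w^{-1}(e-\xi)\|\lesssim\theta/\sqrt\lambda$;
\item[(ii)] $\|v\xi w\|\lesssim\|vw\|+\theta\|v\|\|w\|$ for all $v\in\T$;
\item[(iii)] $\|L_\xi(ww^*)\|\lesssim\theta\|w\|^2+\lambda\theta^{-2n}$.
\end{itemize}
\end{Lemma}

\begin{proof}
We prove by induction that one of the following holds:
\begin{itemize}
\item[(a)] $\|w\|\lesssim\sqrt\lambda\,\theta^{-n}$;
\item[(b)] some $\xi$ satisfying (i) is $\sqrt\lambda\,\theta^{1-n}$-adapted to $w$ on $\T$.
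\end{itemize}
This suffices. In case (a) take $\xi=e$. In case (b), (ii) follows from the definition. Moreover, with $b=\sqrt\lambda\,\theta^{1-n}$,
\[
|\ip{L_\xi(ww^*)}{v^*v}|=2|\ip{v\xi w}{vw}|\lesssim(\theta\|w\|^2+b\|w\|)\|v\|^2 .
\]
The elements $v^*v$ span $\HH$, and $b\|w\|\le\theta\|w\|^2+b^2/\theta$. So (iii) follows.

\emph{Step 1: removing the first row.} Rank zero is trivially in case (a). For $n\geq1$, let $S=\{2,\dots,n\}$ and $w'=w_{SS}$. Since $w'w'^*=(ww^*)_{SS}$, the induction hypothesis applies to $w'$. Put $E=\bigoplus_{j>1}\A_{1j}$ and $E_+=\R e_1\oplus E$.

If $w'$ is in case (a), set $\xi'=e_S$ and $b=\sqrt\lambda\,\theta^{1-n}$. Then $\xi'$ is $b$-adapted to $w'$ on $\T_S$ and on $E$, with $A=\Omega=0$ and $Z=\Id$. If $w'$ is in case (b), take the resulting $\xi'$ and set $b=\sqrt\lambda\,\theta^{2-n}$. Lemma \ref{transfer} then provides $A,\Omega,Z$ on $E$. In both cases $b\ge\sqrt\lambda$. Extend the operators to $E_+$ by $Ae_1=\Omega e_1=0$ and $Ze_1=e_1$, and let $G$ be right multiplication by $w$ on $E_+$.

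Write $e_1w=\alpha e_1+\nu w'$ with $\alpha>0$ and $\nu\in E$, and put $k=e_1-\nu$. Then $Gk=\alpha e_1$. By (\ref{ax}) and the hypothesis, $\|tw\|\ge\sqrt\lambda\|t\|$ for all $t\in\T$. Hence $\|k\|\le\alpha/\sqrt\lambda$. Set
\begin{equation}\label{U}
p=ZGe_1=\alpha e_1+ZG\nu,\qquad U=\|p\|\lesssim\alpha+b\|\nu\|\lesssim\alpha b/\sqrt\lambda .
\end{equation}
With the notation $(f\otimes g)v=\ip gvf$, we have $ZG=p\otimes e_1+B$, where $\|B\|\lesssim b$.

\emph{Step 2: the available first rows.} Given $h\in E_+$ with $\|h\|\le\theta U/b$, extend $\xi'$ to $\xi\in\T$ by choosing its first row so that
\[
k\xi=k+Ak-h .
\]
The first row of $w^{-1}(e-\xi)$ is $(h-Ak)/\alpha$. So (i) holds, by (\ref{U}) and induction. Testing on $k$ and on $E$ shows that
\begin{equation}\label{ext}
G\Xi=GA+(\Omega+Z)G-(Gh)\otimes e_1\quad\text{on }E_+ .
\end{equation}
The orthogonal summands of $\T=E_+\oplus\T_S$ are invariant under right multiplication. It therefore remains to control $\xi$ on $E_+$.

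\emph{Step 3: the choice of $h$.} If $U\le b/\theta$, take $h=0$. Then $\|ZG\|\lesssim b/\theta$, and $w$ is in the same case, (a) or (b), as $w'$.

Suppose $U>b/\theta$. We choose a decomposition $p=Gh+p_0$ as follows.
\begin{itemize}
\item If $w'$ is in case (a), take $h=e_1$ and $p_0=0$.
\item If $w'$ is in case (b), let $p_0$ be the component of $p$ along the left singular vectors of $G$ with singular values at most $b/\theta$. Then $\|G^Tp_0\|\le Ub/\theta$.
\end{itemize}
In both cases $\|h\|\le\theta U/b$ and $\|p_0\|\le U$. Put $d=Z^Tp/U^2$ and $f=B^Tp/U^2$, so that
\[
G^Td=e_1+f,\qquad\|d\|\lesssim1/U,\qquad\|f\|\lesssim b/U .
\]
Substituting $e_1=G^Td-f$ in (\ref{ext}) gives $G\Xi=GA_++(\Omega_++Z_+)G$, where
\[
A_+=A+h\otimes f,\quad\Omega_+=\Omega+p_0\otimes d-d\otimes p_0,\quad Z_+=Z-p\otimes d+d\otimes p_0 .
\]
Here $\Omega_+$ is skew-adjoint, $\|A_+\|\lesssim\theta$ and $\|\Omega_+\|+\|Z_+\|\lesssim1$. Finally,
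\[
Z_+G=B-p\otimes f+d\otimes G^Tp_0 .
\]
This is $O(b)$ if $w'$ is in case (a), and $O(b/\theta)$ if $w'$ is in case (b). Either way it is $O(\sqrt\lambda\,\theta^{1-n})$, so $w$ is in case (b).
\end{proof}

\subsection{The exact order}

We return to the setting of Lemma \ref{blocks}, with $r\ge3$. Assume that $\Pi$ is differentiable at $z$, and put $P=D\Pi(z)$ and $\theta=\delta^{\gamma_r}$. The definition of $\gamma_r$ gives
\begin{equation}\label{theta}
\delta^{5/4}\le\delta\theta,\qquad\delta^2\theta^{-2(r-2)}\le\delta\theta .
\end{equation}
The following bound is a form of the curvature term in second-order sensitivity analysis \cite{BCS}.

\begin{Lemma}\label{curv}
For every $\zeta\in\T$, $\|(\Id-P)L_\zeta x\|\le\sqrt2\,\|v\zeta u\|$.
\end{Lemma}

\begin{proof}
Let $d=L_\zeta x$. The point
\[
x_t=(u+t\zeta u)(u+t\zeta u)^*=x+td+t^2(\zeta u)(\zeta u)^*
\]
lies in $K$, and $\ip{x_t}y=t^2\|v\zeta u\|^2$. In particular $\ip dy=0$. The function $\frac12\dist(\cdot,K)^2$ has gradient $\Id-\Pi$, which equals $-y$ at $z$. Thus
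\begin{align*}
\|y\|^2+t^2\ip d{(\Id-P)d}+o(t^2)&=\dist(z+td,K)^2\le\|z+td-x_t\|^2\\
&=\|y\|^2+2t^2\|v\zeta u\|^2+o(t^2).
\end{align*}
Since $\Id-\Pi$ is firmly nonexpansive, $\|(\Id-P)d\|^2\le\ip d{(\Id-P)d}$.
\end{proof}

\begin{Lemma}\label{mixed}
For $s=x_{MI}$ we have $\|(\Id-P)(s+s^*)\|\lesssim\delta\theta$.
\end{Lemma}

\begin{proof}
We may assume that $I$ and $M$ are nonempty. Let $n=|M|$. For a parameter $\kappa\in[\theta,1]$ to be chosen, put $\lambda=(\delta\theta/\kappa)^2\le\delta^2$. Factor $x_{MM}+\lambda e_M=ww^*$ in $\T_M$, and put $\tilde u=w^{-1}u_M$. By (\ref{ax}) and Lemma \ref{blocks},
\[
\|w\|\lesssim\delta^{1/2},\qquad\|\tilde u\|^2+\lambda\|w^{-1}\|^2=n,\qquad
\|vw\|^2=p_{MM}+\lambda\|v_M\|^2\lesssim\delta^{5/2}.
\]
Apply Lemma \ref{key} in $\A_{MM}$ to obtain $\xi$. Set $R=w^{-1}(e_M-\xi)$ and $N=Rs$. Then $\|N\|\lesssim\kappa$ by (i).

For $t\in\T_M$, $a\in e_M\T$ and $a'\in e_I\T$ we have $t(aa'^*)=(ta)a'^*$. This is the $MI$ block of the first identity in (\ref{ax}), applied to $a+a'$. Since $s=u_Mu_I^*$, it yields
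\begin{equation}\label{split}
\xi s+wN=s .
\end{equation}
Write $N=N_1+N_2^*$ with $N_1\in\T\cap\A_{MI}$ and $N_2\in\T\cap\A_{IM}$. Define
\[
\zeta_1=wN_1,\qquad\zeta_2=N_2w^{-1},\qquad\zeta=\xi+\zeta_1+\zeta_2\in\T .
\]
We estimate the three terms in turn.

By (ii), $\|\xi w\|\lesssim\delta^{1/2}$. Hence $\lambda\xi$ and $\xi x_{MJ}=(\xi w\tilde u)u_J^*$ are $O(\delta^{3/2})$. With (iii), this gives
\[
L_\xi x=\xi s+(\xi s)^*+O(\delta\theta+\lambda\theta^{-2n}).
\]
Write $y_{MM}=v'^*v'$ with $v'\in\T_M$, so that $\|vt\|=\|v't\|$ for $t\in\T_M$. Then (ii) and (\ref{theta}) give
\[
\|v\xi u\|\lesssim\|v\xi w\|\lesssim\|vw\|+\theta\|v_M\|\|w\|\lesssim\delta\theta .
\]

Next, $\|\zeta_1\|\lesssim\delta^{1/2}$ and $x=e_I+O(\delta)$. Therefore
\[
L_{\zeta_1}x=\zeta_1+\zeta_1^*+O(\delta^{3/2}),\qquad\|v\zeta_1u\|\lesssim\|vw\|\lesssim\delta\theta .
\]

Lastly, $\zeta_2u=N_2\tilde u=O(\kappa)$, so $\|v\zeta_2u\|\lesssim\kappa\|v_I\|$. By (\ref{ax}),
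\[
\zeta_2x=(N_2\tilde u)u_I^*+(N_2w^*-\lambda\zeta_2)+(N_2\tilde u)u_J^*,
\]
and $\lambda\|\zeta_2\|\lesssim\kappa\sqrt\lambda=\delta\theta$.

Adding these estimates and using (\ref{split}), we obtain a Hermitian $a\in\A_{II}$ with $\|a\|\lesssim\kappa$ such that
\begin{equation}\label{sum}
\begin{aligned}
L_\zeta x&=s+s^*+a+O(\delta\theta+\lambda\theta^{-2n}+\kappa\|u_J\|),\\
\|v\zeta u\|&\lesssim\delta\theta+\kappa\|v_I\| .
\end{aligned}
\end{equation}
The constants do not depend on $\kappa$. It remains to remove $a$.

\emph{Case $n\le r-2$.} Take $\kappa=\theta$, so $\lambda=\delta^2$. By (\ref{theta}), both error bounds in (\ref{sum}) are $O(\delta\theta)$. Write $a=\eta+\eta^*$ with $\eta\in\T_I$ and $\|\eta\|\lesssim\theta$. Then $L_\eta x=a+O(\delta\theta)$ and $\|v\eta u\|\lesssim\delta\theta$. Apply Lemma \ref{curv} to $\zeta-\eta$.

\emph{Case $n=r-1$.} Here $|I|=1$ and $J=\emptyset$. So $u_J=0$, and Lemma \ref{blocks} gives $\|v_I\|^2\lesssim p_{II}\lesssim\delta^{5/2}$. Take $\kappa$ to be a constant small enough that $a=2tx_{II}$ with $|t|\le1/2$. Then $\lambda\theta^{-2n}=\kappa^{-2}\delta^2\theta^{-2(r-2)}$, and both error bounds in (\ref{sum}) are again $O(\delta\theta)$. Since $L_{e_I}x=2x_{II}+s+s^*$,
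\[
L_{\zeta-te_I}x=(1-t)(s+s^*)+O(\delta\theta),\qquad\|v(\zeta-te_I)u\|\lesssim\delta\theta .
\]
Lemma \ref{curv} completes the proof.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thS}
Let $r\ge3$. The projection onto any homogeneous cone of rank $r$ is semismooth of order $\gamma_r=1/\max\{4,2r-3\}$ at every point. For the cone $K_{r-2}$ of Example 3.1, no larger order holds at $x_0-y_0$.
\end{Theorem}

\begin{proof}
By Proposition \ref{geo}, it suffices to consider points $z$ where $\Pi$ is differentiable. There $\Tan(c)$ is the kernel of the linear map
\[
\Delta(p,p')=(\Id-P)p+Pp',
\]
and the left side of (\ref{S}) is $\Delta(c-c_0)$. Scaling $y$ and applying automorphisms show that the kernel contains $(0,y)$ and $(L_\zeta x,-L_\zeta^*y)$ for all $\zeta\in\T$.

Take $\zeta=e_J+\frac12e_M$ and subtract $(L_\zeta x,\,2y-L_\zeta^*y)$ from $c-c_0$. The two components that remain are
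\begin{equation}\label{euler}
\begin{aligned}
&(x_{II}-e_I)+\tfrac12(x_{MI}+x_{IM})-\tfrac12(x_{MJ}+x_{JM})-x_{JJ},\\
&(y_{JJ}-e_J)+\tfrac12(y_{MJ}+y_{JM})-\tfrac12(y_{MI}+y_{IM})-y_{II}.
\end{aligned}
\end{equation}
Consider the first line. Its last two terms are $O(\delta^{3/2})$ and $O(\delta^2)$. Write $x_{II}-e_I=\eta+\eta^*$ with $\eta\in\T_I$ and $\|\eta\|\lesssim\delta$. Then
\[
(L_\eta x,-L_\eta^*y)=(x_{II}-e_I,0)+O(\delta^2),
\]
so the first term contributes $O(\delta^2)$ to $\Delta(c-c_0)$. The second contributes $O(\delta\theta)$ by Lemma \ref{mixed}. Passing to the $T$-algebra of $K^*$ exchanges $(x,I,P)$ with $(y,J,\Id-P)$, so the same bounds hold for the second line. Hence $\|\Delta(c-c_0)\|\lesssim\delta^{1+\gamma_r}$.

\emph{Sharpness.} For $r=3$, use Propositions \ref{geo} and \ref{sharpB}. For $r\ge4$ let $n=r-2$, let $\theta>0$ be small, and put $\delta=\theta^{2n+1}$. Take $l_j=\delta\theta^{-j}$, and let $\mu$ be the positive unit vector proportional to $(1,\theta,\dots,\theta^n)$. Let $\pi$ be the orthogonal projector onto $l^\perp$. Define
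\[
x=x(l,\mu),\qquad y=(\delta^2,\sigma,E_{00}+\delta\pi),\qquad\sigma_j=(-\delta\mu_j,0,\dots,0).
\]
In (\ref{dual}) we have $Y'=\delta\pi$, and $\ip xy=\delta^2-2\delta^2+\delta^2=0$. Thus $c\in\C$, and $\|c-c_0\|=O(\delta)$.

At every point of $\C$ sufficiently close to $c$, the matrix $Y'$ has rank at least $n$, and both terms in (\ref{dual}) vanish. So $X$ has rank one and $\M(x)k=0$ there. This forces the first component of the point to be $x(\tilde l,\tilde\mu)$. The parameters $\tilde l_j=X_{j0}/\sqrt{X_{00}}$ and $\tilde\mu_j=s_{j0}/\sqrt{X_{00}}$ are smooth functions of that component. Consequently, the first component of any vector in $\Tan(c)$ is the derivative of $x(l,\mu)$ in some direction $\dot l_j=\alpha_jl_j$, $\dot\mu_j=\omega_j\mu_j$.

Suppose that such a derivative is within $\varepsilon\delta\theta$ of $x-x_0=(0,s,X)$. The entries
\[
X_{nn}=\delta\theta,\qquad s_{jj}=\mu_0\delta\quad(j\ge0),\qquad s_{j,j-1}=\mu_0\delta\theta\quad(j\ge1)
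\]
give
\[
2\alpha_n=1+O(\varepsilon),\qquad\alpha_j+\omega_j=1+O(\varepsilon),\qquad\alpha_{j-1}+\omega_j=1+O(\varepsilon).
\]
Descending from $j=n$, we find that every $\alpha_j$ and $\omega_j$ equals $\frac12+O(\varepsilon)$. The derivative of the first coordinate is then $2\sum_j\omega_j\mu_j^2=1+O(\varepsilon)$, although it was assumed to be at most $\varepsilon\delta\theta$. This is impossible for a small fixed $\varepsilon$ independent of $\theta$. Hence
\[
\dist(c-c_0,\Tan(c))\ge\varepsilon\delta^{1+1/(2r-3)},
\]
and Proposition \ref{geo} applies.
\end{proof}

\noindent\textbf{Remark 4.1} The loss of order comes from the failure of strict complementarity. The point $y_0$ lies in the relative interior of $K^*\cap x_0^\perp$ exactly when $M=\emptyset$. In that case the middle terms of (\ref{euler}) are absent, and $\Pi$ is strongly semismooth at $z_0$. For general $M$, the choice $\kappa=\theta$ in Lemma \ref{mixed} also gives the order $1/\max\{4,2|M|+1\}$ at $z_0$.

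\begin{Corollary}
Let $K$ have rank $r\ge3$, let $F$ have a locally Lipschitz derivative, and let $\bar x$ solve HCCP$(F,q)$ with $F'(\bar x)$ positive definite. For $x$ near $\bar x$, $z=x-F(x)-q$ and $V\in\partial\Pi(z)$, the Newton step
\[
x^+=x-W^{-1}\bigl(x\wedge_K(F(x)+q)\bigr),\qquad W=\Id-V+VF'(x),
\]
is defined, and $\|x^+-\bar x\|=O(\|x-\bar x\|^{1+\gamma_r})$. The exponent in this one-step estimate is best possible in each rank, even for $F(x)=2x$.
\end{Corollary}

\begin{proof}
Each $V$ is symmetric with spectrum in $[0,1]$. If $W^Td=0$, pairing with $Vd$ gives $Vd=0$, and then $d=0$. By compactness, $W^{-1}$ is uniformly bounded near $\bar x$. With $\bar z=\bar x-F(\bar x)-q$,
\[
W(x^+-\bar x)=\Pi(z)-\Pi(\bar z)-V(z-\bar z)+O(\|x-\bar x\|^2).
\]
Theorem \ref{thS} gives the estimate. For sharpness take $K=K_{r-2}$, $F(x)=2x$ and $q=y_0-2x_0$. Then $\bar z=x_0-y_0$, $z-\bar z=\bar x-x$, and the last term vanishes.
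\end{proof}

\section{Final Remarks}

Homogeneity alone fixes the accuracy of the directional expansion of $\Pi$, while the worst-case order of semismoothness decays like $1/(2r)$. The cones $K_n$ separate the two notions: their projections are B-differentiable of order $1/4$, yet their orders of semismoothness tend to zero. The same holds for $K_n^*$, which is a closed linear image of a semidefinite cone. So strong semismoothness results for linear images of symmetric cones, as studied in \cite{ABH}, cannot cover all closed images.

Our exponents are worst cases over each rank. We have not determined the exact orders of an arbitrary given cone, for instance in terms of the numbers $\dim\A_{ij}$. We also do not know whether an entire Newton sequence, rather than a single step, can converge with order only $1+\gamma_r$.

\end{document}
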